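\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\widetilde{\nabla}}
\newcommand{\PFW}{\mathrm{PFW}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Zeroth-Order Frank-Wolfe for Constrained Finite Sums:\\
Gaussian Width and an $\eps^{-2/5}$ Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

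\begin{document}
\maketitle

\begin{abstract}
We minimize a convex average of $n$ smooth, possibly non-convex functions over a compact convex set in $\RR^d$, using only function values and linear minimization. Ye et al.\ (2025) solve this problem with $\cO(nd\log(1/\eps)+d\sqrt n\,\hL R^2/\eps)$ queries, where $\hL$ is the smoothness of the components and $R$ is the diameter. Under the same assumptions, we obtain $\cO(nd+(nd)^{3/4}(\hL Rw/\eps)^{1/2})$ queries with the optimal $\cO(1/\eps)$ linear minimizations, where $w\le R\sqrt d$ is the Gaussian width of the set. A second algorithm needs $\tO(nd+(nd)^{4/5}(\hL w^2/\eps)^{2/5})$ queries and polynomially many linear minimizations. On the $\ell_1$-ball and the simplex, $w=\cO(R\sqrt{\log d})$. There the $\eps$-dependent terms are sublinear in $d$, and the bounds improve polynomially on those of accelerated first-order methods run with finite differences. For convex components, we obtain $\tO(nd+w(nd\hL/\eps)^{1/2})$ queries. The term $nd$ is necessary.
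\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\cX} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which $\cX\subset\RR^d$ is compact and convex, every $f_i$ is smooth, and the average $f$ is convex on $\cX$. A \emph{query} returns one value $f_i(x)$. The set is accessed through a linear minimization oracle (LMO), as in the Frank-Wolfe method. This model suits black-box losses under sparsity or low-rank constraints.

The main theorem of \citet{ye} (their Theorem~1 with Corollary~2) finds an $\eps$-suboptimal point of \eqref{eq:prob} with
\begin{equation}\label{eq:old}
\cO\Big(nd\log\frac1\eps+\frac{d\sqrt n\,\hL R^2}{\eps}\Big)
\end{equation}
queries. This bound is $d$ times a first-order complexity, and so are the accelerated finite-sum bounds reviewed below. The factor $d$ comes from measuring the error of a random directional estimator in the Euclidean norm. Most of that error is isotropic, however, and a set such as the $\ell_1$-ball is thin in a random direction.

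Two difficulties arise in exploiting this fact. First, acceleration requires the cost of the noise to be proportional to the squared movement of the iterates, so a uniform bound on the noise over $\cX$ does not suffice. Second, when the components are non-convex, their variance cannot be charged to a decrease of the objective. We resolve the first difficulty by adding Gaussian noise to each LMO call. We resolve the second by controlling how far the iterates move: by a dual half step in our first algorithm, and by Steiner points in our second.

\subsection{Related Work}

\begin{table}[h]
\centering\small
\caption{Complexities on the unit $\ell_1$-ball, with smoothness constants and logarithms suppressed. A star marks a first-order method run with coordinate finite differences. The number $b\le d$ is the number of directions per iteration.}
\label{tb}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Needs convex $f_i$ & Queries & LMO calls\\ \hline
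\citet{ye} & no & $nd+d\sqrt n/\eps$ & $(nd+d\sqrt n/\eps)/b$\\
\citet{katx}$^*$ & no & $nd+dn^{3/4}/\eps^{1/2}$ & uses projections\\
\citet{loginov}$^*$ & no & $nd/\eps^{1/3}$ & uses linear programs\\
Corollary~\ref{cor} & no & $nd+(nd)^{3/4}/\eps^{1/2}$ & $1/\eps$\\
Theorem~\ref{thm:level} & no & $nd+(nd)^{4/5}/\eps^{2/5}$ & polynomial\\ \hline
\citet{wei} & yes & $nd+d\sqrt{n/\eps}$ & $\min\{1/\eps^2,n/\eps\}$\\
Theorem~\ref{thm:cvx} & yes & $nd+\sqrt{nd/\eps}$ & $1/\eps$\\ \hline
\end{tabular}
\end{table}

\citet{lanzhou} introduced conditional gradient sliding, which reuses a gradient over many LMO calls. \citet{wei} combined it with variance reduction and finite differences for convex components. For non-convex components, Katyusha~X \citep{katx} needs $\tO(n+n^{3/4}(\hL R^2/\eps)^{1/2})$ component gradients, together with projections. The recent proximal zeroth-order methods of \citet{zivr} and \citet{aivr} make each iteration cheap, and their totals again carry the factor $d$.

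In Euclidean geometry this factor is needed: \citet{dorn} prove a lower bound of polynomial order $d\min\{\eps^{-1/2},d\}$ for one smooth function. In $\ell_1$ geometry, \citet{gorbunov} save a factor $\sqrt d$ on unconstrained problems, without finite-sum variance reduction.

A recent line of first-order work uses the short path of the Steiner points of nested sets \citep{bubeck}. \citet{mrg} apply it to Lipschitz objectives. \citet{loginov} obtain $\tO(\eps^{-1/3})$ full gradients for smooth objectives on the $\ell_1$-ball. At very high accuracy, cutting-plane methods use $\tO(d^2)$ values of $f$, that is, $\tO(nd^2)$ queries \citep{lsv}.

For non-convex components on the unit $\ell_1$-ball, these results together give $\tO(nd+\min\{dn^{3/4}\eps^{-1/2},nd\eps^{-1/3},nd^2\})$ queries. Up to logarithms, Theorem~\ref{thm:level} improves on this throughout the range $\sqrt n\ll1/\eps\ll d^3\sqrt n$. Table~\ref{tb} collects the bounds.

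\subsection{Contributions}

\begin{itemize}
\item \textbf{Fewer queries and fewer LMO calls.} Under the assumptions of \citet{ye}, we prove a bound of $\cO(nd+(nd)^{3/4}(\hL Rw/\eps)^{1/2})$ queries with $\cO(LR^2/\eps)$ LMO calls. Neither has a logarithmic factor.
\item \textbf{The exponent $2/5$.} Under the same assumptions, $\tO(nd+(nd)^{4/5}(\hL w^2/\eps)^{2/5})$ queries suffice, still with LMO access only.
\item \textbf{Complementary results.} For convex components, we replace the diameter in the bound of \citet{wei} by $w/\sqrt d$ and keep the optimal LMO count. We also show that fewer than $nd$ queries give no guarantee.
\end{itemize}

\section{Preliminary}

\subsection{Notation and Assumption}

Norms are Euclidean, $N:=nd$, and $Z\sim\cN(0,I_d)$. We write $x^*$ for a solution of \eqref{eq:prob} and $f^*=f(x^*)$. The four assumptions below are those of \citet{ye}, with $\cX$ closed so that the LMO is defined.

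\begin{assumption}\label{a1}
The set $\cX$ is convex and compact, with diameter at most $R$.
\end{assumption}
\begin{assumption}\label{a2}
For all $x,y\in\RR^d$, $f(y)\le f(x)+\ip{\nabla f(x),y-x}+\frac L2\norm{y-x}^2$.
\end{assumption}
\begin{assumption}\label{a3}
Every $\nabla f_i$ is $\hL$-Lipschitz on $\RR^d$.
\end{assumption}
\begin{assumption}\label{a4}
The average $f$ is convex on $\cX$.
\end{assumption}

We take $0<L\le\hL$ and $0<\eps\le LR^2$. The Gaussian width is $w(\cX)=\EE\max_{x\in\cX}\ip{Z,x}$. The algorithms use a number $w$ with
\[
\max\{w(\cX),R\}\le w\le R\sqrt d.
\]
This adds no assumption, because $w=R\sqrt d$ is always admissible. One can take $w=\cO(R\sqrt{\log m})$ for a polytope with $m\ge2$ vertices, and $w=\cO(Rd^{1/4})$ for the nuclear-norm ball of square matrices.

\subsection{Zeroth-Order Gradient Estimate}

Fix $\mu>0$ and put $\tau:=2\hL\mu(d+1)^{3/2}$. We specify $\mu$ through $\tau$. By Assumption~\ref{a3}, the two-point estimator satisfies
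\begin{equation}\label{eq:fd}
\hat\nabla f_i(x,u):=\frac{f_i(x+\mu u)-f_i(x-\mu u)}{2\mu}u,\qquad
\norm{\hat\nabla f_i(x,u)-uu^\top\nabla f_i(x)}\le\frac{\hL\mu}{2}\norm u^3.
\end{equation}
A \emph{snapshot} is $\tg f(x):=\frac1n\sum_{i=1}^n\sum_{j=1}^d\hat\nabla f_i(x,e_j)$, where the $e_j$ are the coordinate vectors. It costs $2N$ queries, and $\norm{\tg f(x)-\nabla f(x)}\le\tau/2$. Given a snapshot at $\tilde y$, define
\[
g_b(y,\tilde y):=\tg f(\tilde y)+\frac1b\sum_{j=1}^b\big(\hat\nabla f_{i_j}(y,u_j)-\hat\nabla f_{i_j}(\tilde y,u_j)\big),
\]
with independent uniform indices $i_j$ and independent $u_j\sim\cN(0,I_d)$. This estimator costs $4b$ queries and follows \citet{svrg} and \citet{ji}. Its noise is measured by
\[
\sigma^2(y,\tilde y):=\frac1n\sum_{i=1}^n\norm{\nabla f_i(y)-\nabla f_i(\tilde y)}^2\le\hL^2\norm{y-\tilde y}^2.
\]
Every call of a randomized routine in this paper uses fresh randomness.

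\subsection{Standard and Perturbed Frank-Wolfe Algorithms}

On a convex objective with an $L'$-Lipschitz gradient, $j\ge1$ standard Frank-Wolfe steps have error at most $2L'R^2/(j+2)$ \citep[Theorem~1]{jaggi}. We start all our algorithms with one such step: for any $x\in\cX$, let $x_{\rm in}$ minimize $\ip{\tg f(x),\cdot}$ over $\cX$. If $R\tau\le\eps/2$, Assumptions~\ref{a2} and~\ref{a4} give
\begin{equation}\label{eq:init}
f(x_{\rm in})\le f(x)+\ip{\nabla f(x),x^*-x}+R\tau+LR^2/2\le f^*+LR^2.
\end{equation}

Now fix $\eta,\lambda>0$, a center $c\in\cX$, and a convex penalty $P\ge0$ with a Lipschitz gradient. With $*$ denoting the convex conjugate, define
\begin{equation}\label{eq:def}
h(\theta)=\max_{x\in\cX}\{\ip{\theta,x}-P(x)\},\quad
\phi(\theta)=\EE h(\theta+\eta Z),\quad
\psi=\phi^*+\frac\lambda2\norm{\cdot-c}^2,\quad \Phi=\psi^*.
\end{equation}
The function $h$ is convex and Lipschitz, so its maximizer $s(\theta)$ is unique for almost every $\theta$. Differentiating under the integral in two ways gives
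\begin{equation}\label{eq:stein}
\nabla\phi(\theta)=\EE s(\theta+\eta Z)=\eta^{-1}\EE[Z\,h(\theta+\eta Z)]\in\cX.
\end{equation}
Since $h(\theta+\theta')\le h(\theta)+\max_{x\in\cX}\ip{\theta',x}$, we have
\begin{equation}\label{eq:width}
\EE h(\theta+\eta_2Z)\le\EE h(\theta+\eta_1Z)+(\eta_2-\eta_1)w\qquad(0\le\eta_1\le\eta_2).
\end{equation}
Together with Jensen's inequality, this gives $h\le\phi\le h+\eta w$. Hence $\phi^*$ has domain $\cX$, and $P-\eta w\le\phi^*\le P$ on $\cX$. As $\psi$ is $\lambda$-strongly convex, $\nabla\Phi$ is $(1/\lambda)$-Lipschitz with values in $\cX$, and
\begin{equation}\label{eq:coco}
\Phi(\theta')-\Phi(\theta)-\ip{\nabla\Phi(\theta),\theta'-\theta}\ge\frac\lambda2\norm{\nabla\Phi(\theta')-\nabla\Phi(\theta)}^2.
\end{equation}
For $x\in\cX$, the function $\Phi_x(\theta):=\Phi(\theta)-\ip{\theta,x}$ is $R$-Lipschitz.

Gaussian smoothing of conjugates was studied by \citet{abernethy}, and \citet{dubois} used it to accelerate Frank-Wolfe. We use it for the next lemma. Smoothness alone would give a coefficient of order $d/\lambda$ in place of $\nu$.

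\begin{lemma}\label{lem:noise}
Let $\nu:=\frac{w}{2\eta}+\frac{3}{2\lambda}$. For fixed $\theta,y,\tilde y\in\RR^d$, $x\in\cX$ and $\beta\ge0$,
\[
\EE\,\Phi_x\big(\theta-\beta(g_b(y,\tilde y)-\nabla f(y))\big)\le\Phi_x(\theta)+\frac{\nu\beta^2\sigma^2(y,\tilde y)}{b}+\beta R\tau.
\]
\end{lemma}

We approximate $\nabla\Phi$ without queries. Fix an integer $S\ge1$. A \emph{perturbed maximizer at $\theta$} is obtained by drawing $Z$ and finding $s\in\cX$ with
\[
\ip{\theta+\eta Z,s}-P(s)\ge h(\theta+\eta Z)-\lambda R^2/S.
\]
This takes one LMO call if $P=0$, and $\cO(1+L_PS/\lambda)$ Frank-Wolfe steps if $\nabla P$ is $L_P$-Lipschitz. Since $h(\theta'+\eta Z)\ge\ip{\theta'+\eta Z,s}-P(s)$, taking expectations gives
\begin{equation}\label{eq:sub}
\phi(\theta')\ge\phi(\theta)+\ip{\theta'-\theta,\EE s}-\lambda R^2/S\qquad\text{for all }\theta'.
\end{equation}

\begin{algorithm}[h]
\caption{Perturbed Frank-Wolfe $\PFW(\theta)$, with parameters $(P,c,\eta,\lambda,S)$}\label{alg:pfw}
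\begin{algorithmic}[1]
\STATE Set $v_0=c$.
\FOR{$j=1,\dots,S$}
\STATE Draw a perturbed maximizer $s_j$ at $\vartheta_j=\theta-\lambda(v_{j-1}-c)$.
\STATE Set $v_j=(1-\gamma_j)v_{j-1}+\gamma_js_j$, where $\gamma_j=2/(j+1)$.
\ENDFOR
\STATE {\bf Return:} $v_S$.
\end{algorithmic}
\end{algorithm}

The output satisfies an inexact form of \eqref{eq:coco}.

\begin{lemma}\label{lem:pfw}
Let $v=\PFW(\theta)$ and $\delta:=3\lambda R^2/S$. For every fixed $\theta'$,
\[
\Phi(\theta)+\EE\ip{\theta'-\theta,v}+\frac\lambda2\EE\norm{v-\nabla\Phi(\theta')}^2\le\Phi(\theta')+\delta.
\]
In particular, $\EE\norm{v-\nabla\Phi(\theta)}^2\le2\delta/\lambda=6R^2/S$.
\end{lemma}

\section{Perturbed Zeroth-Order Frank-Wolfe Framework}

\subsection{Algorithm Development}

Our algorithms spend $\cO(N)$ queries per snapshot. Between snapshots, the noise grows with the distance from the snapshot point. The two algorithms control this distance differently.

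\begin{itemize}
\item \textbf{Dual half step.} Algorithm~\ref{alg:slide} runs accelerated dual averaging inside an accelerated outer loop. After each epoch it moves the dual variable only halfway to the average of its inner iterates. The resulting gain in Jensen's inequality pays for the noise. This adapts the momentum step of \citet{katx} to the potential $\Phi$. Option~I is the general method. Option~II is for convex components and places the snapshot as in \citet{varag}.
\item \textbf{Steiner centers.} Algorithm~\ref{alg:level} stores linear cuts in a penalty $P_k$ and centers each proximal step at the functional Steiner point of $P_k$ \citep{sellke}. Accelerated level methods with Steiner centers are due to \citet{loginov}; see also \citet{mrg}. The new ingredient is that the function $\phi$ defining the center also regularizes the stochastic subproblem. One potential then bounds both the movement of the centers and the effect of the noise.
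\end{itemize}

\begin{algorithm}[t]
\caption{Perturbed zeroth-order sliding}\label{alg:slide}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0\in\cX$, $A_0\ge0$, weights $a_1,\dots,a_K>0$, and $\tau$.
\STATE Let $A_k=A_{k-1}+a_k$ and $\alpha_k=a_k/A_k$. Let $T_k$ be the least positive integer with $(T_k+1)(T_k+2)\ge72L\alpha_ka_k$, and let $J=\sum_kT_k$.
\STATE Use $\PFW$ with $P=0$, $c=x_0$, $\eta=R^2/w$, $\lambda=1$, $S=12J$. Set $\bar\theta_0=0$.
\FOR{$k=1,\dots,K$}
\STATE Set $T=T_k$, $b=\lceil N/T\rceil$, $\beta=\frac{12a_k}{(T+1)(T+2)}$ and $Y(v)=(1-\alpha_k)x_{k-1}+\alpha_kv$.
\STATE Set $\theta_0=\bar\theta_{k-1}$ and $p_0=v_0=\PFW(\theta_0)$.
\STATE Take a snapshot at $\tilde y=Y(v_0)$ (Option I) or at $\tilde y=x_{k-1}$ (Option II).
\FOR{$t=1,\dots,T$}
\STATE Set $q_t=\frac{t-1}{t+1}p_{t-1}+\frac2{t+1}v_{t-1}$ and $\theta_t=\theta_{t-1}-\beta t\,g_b(Y(q_t),\tilde y)$.
\STATE Set $v_t=\PFW(\theta_t)$ and $p_t=\frac{t-1}{t+1}p_{t-1}+\frac2{t+1}v_t$.
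\ENDFOR
\STATE Set $x_k=Y\big(\sum_{t=1}^Tt(t+1)p_t\big/\sum_{t=1}^Tt(t+1)\big)$ and $\bar\theta_k=\frac1{2T}\sum_{t=1}^T(\theta_0+\theta_t)$.
\ENDFOR
\STATE {\bf Return:} $x_K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One phase of the perturbed zeroth-order level method}\label{alg:level}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0\in\cX$, target gap $\Delta$, integers $S$ and $r$, and $\tau$.
\STATE Let $K\ge8$ be the least integer with $K^5\ge2^{22}\rho^4\hL^2w^4/(N\Delta^2)$, where $\rho=2\sqrt{\log(Kd)}$.
\STATE Set $\alpha=8/K$, $\eta=K\Delta/(16w)$, $\lambda=K^2\Delta/(64\rho^2w^2)$ and $P_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $c_k$ be the average of $S$ independent perturbed maximizers at $0$ for the penalty $P_k$.
\STATE Use $\PFW$ with $(P_k,c_k,\eta,\lambda,S)$. Set $Y(v)=(1-\alpha)x_k+\alpha v$ and $\theta=0$.
\FOR{$r$ rounds}
\FOR{$t=0,\dots,N-1$}
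\STATE Set $v_t=\PFW(\theta)$. If $t=0$, take a snapshot at $Y(v_0)$.
\STATE Update $\theta\leftarrow\big(N\theta-g_1(Y(v_t),Y(v_0))\big)/(N+1)$.
\ENDFOR
\ENDFOR
\STATE Set $\hat v_k=\PFW(\theta)$ and $y_k=Y(\hat v_k)$. Let $x_{k+1}$ minimize $f$ over $\{x_k,y_k\}$.
\STATE Define $\ell_k(x)=f(y_k)+\ip{\tg f(y_k),x-y_k}-f(x_k)+\frac78\Delta$.
\STATE Set $P_{k+1}=P_k+\frac{4K}{\Delta}\max\{\ell_k,0\}^2$.
\ENDFOR
\STATE {\bf Return:} $x_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The counts of queries and LMO calls below hold on every run. Only the error is bounded in expectation.

\subsubsection{Convergence Analysis for Smooth Components}

\begin{theorem}\label{thm:slide}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let
\[
M\ge M_0:=\min\Big\{12L,\ \frac{170\,\hL w}{R\sqrt{nd}}\Big\}.
\]
Algorithm~\ref{alg:slide} with Option~I, $A_0=0$ and $a_k=k/(2M)$ satisfies
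\[
\EE f(x_K)-f^*\le\frac{8MR^2}{K(K+1)}+6R\tau.
\]
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a4}, Algorithm~\ref{alg:slide} attains $\EE f(x_K)-f^*\le\eps$ with $\cO(LR^2/\eps)$ LMO calls and
\[
\cO\Bigg(nd+\min\Bigg\{(nd)^{3/4}\sqrt{\frac{\hL Rw}{\eps}},\ nd\sqrt{\frac{LR^2}{\eps}}\Bigg\}\Bigg)
\]
queries.
\end{corollary}

\begin{proof}
Take $M=\max\{M_0,\eps/R^2\}$, $K=\lceil4\sqrt{MR^2/\eps}\rceil$ and $R\tau=\eps/12$. The error is at most $\eps$ by Theorem~\ref{thm:slide}. Since $12L/\sqrt N\le M\le12L$ and $\alpha_ka_k\le1/M$, we have $T_k\le\sqrt{72L/M}=\cO(N^{1/4})$. Since $K\le5\sqrt{MR^2/\eps}$, it follows that $J=\cO(\sqrt{LR^2/\eps})$. The number of LMO calls is $(J+K)S\le24J^2$. Epoch $k$ uses at most $6N+4T_k=\cO(N)$ queries, so the total is $\cO(NK)=\cO(N+N\sqrt{M_0R^2/\eps})$.
\end{proof}

The query bound is never worse in order than \eqref{eq:old}. Even for $w=R\sqrt d$, the first entry of the minimum is the geometric mean of $nd$ and $d\sqrt n\,\hL R^2/\eps$. The LMO count is optimal in high dimension among methods that output convex combinations of LMO answers \citep{jaggi}.

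For the second result, let $G\ge\max_{x\in\cX}\norm{\nabla f(x)}+\hL R$. One snapshot with $\tau\le\hL R$ supplies such a number, namely $\norm{\tg f(x)}+3\hL R$. Put $\Gamma=2ndGR/\eps\ge2$.

\begin{theorem}\label{thm:level}
Let Assumptions~\ref{a1}--\ref{a4} hold. For a sufficiently large absolute constant $C$, set $S=\lceil\Gamma^C\rceil$, $r=\lceil C\log\Gamma\rceil$ and $R\tau=\eps\Gamma^{-C}$. Starting from $x_{\rm in}$, run Algorithm~\ref{alg:level} with $\Delta=2^{-j}LR^2$ for $j=1,\dots,\lceil\log_2(2LR^2/\eps)\rceil$, passing the output of each phase to the next. The final point $\hat x\in\cX$ satisfies $\EE f(\hat x)-f^*\le\eps$. The method uses $\Gamma^{\cO(1)}$ LMO calls and
\[
\cO\Bigg(nd\log^2\Gamma+(nd)^{4/5}\Big(\frac{\hL w^2}{\eps}\Big)^{2/5}\log^{7/5}\Gamma\Bigg)
\]
queries.
\end{theorem}

For $L=\hL$ and up to logarithms, this improves on Corollary~\ref{cor} once the corollary needs more than $w^2/R^2$ epochs. On the $\ell_1$-ball and the simplex, that threshold is $\cO(\log d)$.

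The term $nd$ cannot be removed.

\begin{proposition}\label{prop}
Suppose that $\cX$ has nonempty interior. For every $\eps>0$ and every randomized method that makes fewer than $nd$ queries and returns $\hat x\in\cX$, there are linear $f_1,\dots,f_n$ with $\EE f(\hat x)-f^*>\eps$.
\end{proposition}

Thus the query complexity is exactly $\Theta(nd)$ for $\hL Rw/\sqrt{nd}\le\eps\le LR^2$. On the $\ell_1$-ball, this reaches accuracies smaller by a factor of order $\sqrt{d/\log d}$ than those at which the first term of \eqref{eq:old} dominates, logarithms aside.

\subsubsection{Convergence Analysis for Convex Components}

The weights in the next theorem follow \citet{song}.

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{a1}--\ref{a3} hold and let every $f_i$ be convex on $\RR^d$. Without loss of generality, $\hL\le nL$. Run Algorithm~\ref{alg:slide} with Option~II, $x_0=x_{\rm in}$, $R\tau=\eps/12$ and
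\[
M=\max\Big\{\frac{96\hL w^2}{ndR^2},\frac{\eps}{R^2}\Big\},\qquad A_0=\frac1L,\qquad a_k=\sqrt{A_{k-1}/M}.
\]
Let $K$ be the first index with $A_K\ge6R^2/\eps$. Then $\EE f(x_K)-f^*\le\eps$. The method uses $\cO(LR^2/\eps)$ LMO calls and
\[
\cO\Bigg(nd\log\log\frac{4LR^2}{\eps}+w\sqrt{\frac{nd\hL}{\eps}}\Bigg)
\]
queries.
\end{theorem}

If the average $f$ is convex on all of $\RR^d$, the theorem also applies to $f$ as a single component, at $n$ queries per value. This gives $\tO(nd+nw\sqrt{dL/\eps})$ queries, which can be the best of our bounds when $n$ or $L/\hL$ is small.

\section{Main Proof}

The lemmas and Proposition~\ref{prop} are proved in the appendices.

\subsection{Proof of Theorems~\ref{thm:slide} and~\ref{thm:cvx}}

In Algorithm~\ref{alg:slide} we have $\nu\le2w^2/R^2$ and $\delta=R^2/(4J)$. Define
\[
V(\theta)=\Phi_{x^*}(\theta)+\psi(x^*),\qquad \Psi_k=A_k(f(x_k)-f^*)+V(\bar\theta_k).
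\]
The Fenchel--Young inequality gives $V\ge0$. Since $-\eta w\le\phi^*\le0$ on $\cX$,
\[
V(0)=\psi(x^*)-\min\psi\le R^2/2+\eta w=3R^2/2.
\]

\begin{lemma}\label{lem:epoch}
Suppose that epoch $k$ uses Option~I with $\alpha_ka_k\le1/M_0$, or uses Option~II with convex components and $96\hL w^2a_k^2\le NR^2A_{k-1}$. Then
\[
\EE\Psi_k\le\EE\Psi_{k-1}+2T_k\delta+6a_kR\tau.
\]
\end{lemma}

If the lemma applies to all epochs, summing it and using $2J\delta=R^2/2$ yields
\begin{equation}\label{eq:master}
\EE f(x_K)-f^*\le\frac{A_0(f(x_0)-f^*)+2R^2}{A_K}+6R\tau.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:slide}]
Here $A_k=k(k+1)/(4M)$ and $\alpha_ka_k=k/(M(k+1))\le1/M_0$. The claim is \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
The Bregman divergence of $f_i$ lies between $0$ and $n$ times that of $f$. Hence $\nabla f_i$ is $nL$-Lipschitz, which justifies $\hL\le nL$. The weights satisfy the hypothesis of Lemma~\ref{lem:epoch}. By \eqref{eq:init} and \eqref{eq:master}, the error is at most $3R^2/A_K+\eps/2\le\eps$.

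Let $\kappa=LR^2/\eps$ and $m_k=\sqrt{MA_k}$. Then $m_0^2\ge1/\kappa$ and $m_k^2=m_{k-1}^2+m_{k-1}$. From $m_k\ge\sqrt{m_{k-1}}$, we get $m_k\ge1/2$ after $\cO(\log\log(4\kappa))$ epochs. After that, $m_k\ge m_{k-1}+1/4$. Therefore
\[
K=\cO\big(\log\log(4\kappa)+\sqrt{MR^2/\eps}\big).
\]
Since $M\le96L$, this also gives $K=\cO(\sqrt\kappa)$. Next,
\[
T_k\le1+\sqrt{72L}\,a_k/\sqrt{A_k}\le1+2\sqrt{72L}\,(\sqrt{A_k}-\sqrt{A_{k-1}}),
\]
and $A_K=A_{K-1}+\sqrt{A_{K-1}/M}\le9R^2/\eps$. Thus $J=\cO(\sqrt\kappa)$. Apart from the initial step, there are at most $24J^2$ LMO calls and $6NK+4J$ queries. The stated bounds follow because $\sqrt\kappa\le w(N\hL/\eps)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:level}}

Consider one phase. Let $h_k,\phi_k,\psi_k$ be the functions \eqref{eq:def} for $P_k$ and $c_k$, and put
\[
z_k=\nabla\phi_k(0),\qquad F_k(v)=\alpha^{-1}f((1-\alpha)x_k+\alpha v),\qquad v_k^*=\arg\min_v\{F_k(v)+\psi_k(v)\}.
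\]
Thus $z_k$ is the exact Steiner center and $v_k^*$ is the exact proximal point. The first lemma shows that the algorithm approximates both.

\begin{lemma}\label{lem:inner}
Let $\chi=\delta+R\tau+\hL R^2\sqrt{6/S}$. At each step of Algorithm~\ref{alg:level},
\[
\EE\norm{c_k-z_k}^2\le\Big(1+\frac{2\lambda R}{\eta}\Big)\frac{R^2}{S},\qquad
\EE\norm{\hat v_k-v_k^*}^2\le\frac4\lambda\big(0.8^rGR+8\chi\big).
\]
\end{lemma}

The second lemma is deterministic. It shows that an accurate phase halves the bound on the gap.

\begin{lemma}\label{lem:phase}
Suppose that $f(x_0)-f^*\le2\Delta$, that $R\tau\le\Delta/8$, and that
\begin{equation}\label{eq:good}
\norm{c_k-z_k}\le w/K,\qquad\norm{\hat v_k-v_k^*}\le\Delta/(8G)\qquad(0\le k<K).
\end{equation}
Then $f(x_K)-f^*\le\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Every phase has $\eps/4<\Delta\le GR$. Thus $\hL w^2/(\sqrt N\Delta)\le\Gamma^{\cO(1)}$, and the definition of $K$ gives
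\[
K=\cO\Bigg(1+\Big(\frac{\hL w^2\log\Gamma}{\sqrt N\Delta}\Big)^{2/5}\Bigg).
\]
There are $\cO(\log\Gamma)$ phases and $\Delta$ decreases geometrically. The total number of steps is therefore
\[
\cO\Bigg(\log\Gamma+\Big(\frac{\hL w^2\log\Gamma}{\sqrt N\eps}\Big)^{2/5}\Bigg).
\]
A step makes at most $6rN+2N+2n=\cO(N\log\Gamma)$ queries. This proves the query bound.

For the remaining estimates, rescale so that $R=\eps=1$. The quantities $\hL$, $G$, $K$, $\lambda^{\pm1}$, $\eta^{\pm1}$ and the total number of steps are then at most $\Gamma^{C_0}$, for an absolute constant $C_0$ independent of $C$. By Lemma~\ref{lem:inner}, Markov's inequality and a union bound, a large enough $C$ makes \eqref{eq:good} hold in all phases with probability at least $1-\eps/(2LR^2)$. It also ensures $R\tau\le\Delta/8$.

On this event, \eqref{eq:init} and Lemma~\ref{lem:phase} give $f(\hat x)-f^*\le\eps/2$. On its complement the gap is at most $LR^2$, because $f(x_k)$ never increases. The expected gap is at most $\eps$.

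Finally, each $\nabla P_k$ is $(8K^2G^2/\Delta)$-Lipschitz. Each perturbed maximizer thus costs $\Gamma^{\cO(1)}$ LMO calls, and $\Gamma^{\cO(1)}$ of them are drawn.
\end{proof}

\section{Conclusion}

We have reduced the query complexity of \citet{ye} for convex objectives under unchanged assumptions. On the $\ell_1$-ball and the simplex, the $\eps$-dependent term falls from $d\sqrt n/\eps$ to $(nd)^{3/4}\eps^{-1/2}$ with an optimal LMO count, and to $(nd)^{4/5}\eps^{-2/5}$ with a polynomial one, up to logarithms.

Our methods take snapshots of $2nd$ queries, which the method of \citet{ye} avoids. The polynomial LMO count in Theorem~\ref{thm:level} has high degree, and we prove no matching lower bound for the $\eps$-dependent terms. It remains open whether the exponent $2/5$ is optimal, and whether it can be reached with $\cO(1/\eps)$ LMO calls.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et al.(2014)]{abernethy} Abernethy J, Lee C, Sinha A, Tewari A (2014) Online linear optimization via smoothing. \emph{COLT}.
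\bibitem[Allen-Zhu(2018)]{katx} Allen-Zhu Z (2018) Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. \emph{ICML}.
\bibitem[Bubeck et al.(2020)]{bubeck} Bubeck S, Klartag B, Lee YT, Li Y, Sellke M (2020) Chasing nested convex bodies nearly optimally. \emph{SODA}.
\bibitem[Dorn et al.(2026)]{dorn} Dorn Y, Dvinskikh D, Loginov T, Osmanov O, Shestakov A, Tupitsa N, Gasnikov A (2026) Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
\bibitem[Dubois-Taine et al.(2022)]{dubois} Dubois-Taine B, Bach F, Berthet Q, Taylor A (2022) Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. arXiv:2205.12751.
\bibitem[Gorbunov et al.(2018)]{gorbunov} Gorbunov E, Dvurechensky P, Gasnikov A (2018) An accelerated method for derivative-free smooth stochastic convex optimization. arXiv:1802.09022.
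\bibitem[Jaggi(2013)]{jaggi} Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. \emph{ICML}.
\bibitem[Ji et al.(2019)]{ji} Ji K, Wang Z, Zhou Y, Liang Y (2019) Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. \emph{ICML}.
\bibitem[Johnson and Zhang(2013)]{svrg} Johnson R, Zhang T (2013) Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}.
\bibitem[Lan et al.(2019)]{varag} Lan G, Li Z, Zhou Y (2019) A unified variance-reduced accelerated gradient method for convex optimization. arXiv:1905.12412.
\bibitem[Lan and Zhou(2016)]{lanzhou} Lan G, Zhou Y (2016) Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.} 26(2).
\bibitem[Lee et al.(2018)]{lsv} Lee YT, Sidford A, Vempala S (2018) Efficient convex optimization with membership oracles. \emph{COLT}.
\bibitem[Loginov et al.(2026)]{loginov} Loginov T, Gasnikov A, Dorn Y, Shestakov A, Tupitsa N, Osmanov O, Dvinskikh D (2026) The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
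\bibitem[Mart\'inez-Rubio and Guzm\'an(2026)]{mrg} Mart\'inez-Rubio D, Guzm\'an C (2026) Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.
\bibitem[Sellke(2020)]{sellke} Sellke M (2020) Chasing convex bodies optimally. \emph{SODA}.
\bibitem[Song et al.(2020)]{song} Song C, Jiang Y, Ma Y (2020) Variance reduction via accelerated dual averaging for finite-sum optimization. \emph{NeurIPS}.
\bibitem[Wei et al.(2021)]{wei} Wei X, Gu B, Huang H (2021) An accelerated variance-reduced conditional gradient sliding algorithm for first-order and zeroth-order optimization. arXiv:2109.08858.
\bibitem[Ye et al.(2025)]{ye} Ye H, Huang Y, Di H, Chang X (2025) An enhanced zeroth-order stochastic Frank-Wolfe framework for constrained finite-sum optimization. arXiv:2501.07201.
\bibitem[Zhang and Tang(2026)]{zivr} Zhang S, Tang Y (2026) ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.
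\bibitem[ZO-AIVR(2027)]{aivr} ZO-AIVR: Zeroth-order accelerated incremental variance reduction for composite finite-sum optimization (2027). arXiv:2612.50096.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:pfw}}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
First let $\xi\sim\cN(0,\Sigma)$ with $\Sigma\preceq s^2I$. Add an independent $\cN(0,s^2I-\Sigma)$ vector, and apply Jensen's inequality and \eqref{eq:width}:
\[
\EE\phi(\theta+\xi)\le\EE h\big(\theta+\sqrt{\eta^2+s^2}\,Z\big)\le\phi(\theta)+\frac{s^2w}{2\eta}.
\]
The conjugate of the sum defining $\psi$ is
\[
\Phi(\theta)=\min_p\{\phi(\theta-p)+\ip{p,c}+\norm p^2/(2\lambda)\}.
\]
Using the minimizer for $\theta$ also at $\theta+\xi$, and using $\EE\xi=0$, we obtain
\begin{equation}\label{eq:gauss}
\EE\Phi_x(\theta+\xi)\le\Phi_x(\theta)+\frac{s^2w}{2\eta}\qquad\text{for every }\theta.
\end{equation}

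Now let $m_j=\nabla f_{i_j}(y)-\nabla f_{i_j}(\tilde y)$. Choose a unit vector $\hat m_j$, depending only on $i_j$, with $m_j=\norm{m_j}\hat m_j$. Write $u_j=\zeta_j\hat m_j+u_j^\perp$. Given $i_j$, the variables $\zeta_j\sim\cN(0,1)$ and $u_j^\perp\sim\cN(0,I-\hat m_j\hat m_j^\top)$ are independent. We have $g_b(y,\tilde y)-\nabla f(y)=\xi_0+\xi_1+\xi_2$, where $\xi_0$ is the finite-difference error and
\[
\xi_1=\frac1b\sum_j\zeta_j^2m_j-\EE m_1,\qquad \xi_2=\frac1b\sum_j\zeta_j\norm{m_j}u_j^\perp.
\]
We remove the three terms in turn, writing $\sigma^2=\sigma^2(y,\tilde y)$.

By \eqref{eq:fd} and $\EE\norm{u_j}^3\le(d(d+2))^{3/4}\le(d+1)^{3/2}$, we have $\EE\norm{\xi_0}\le\tau$. As $\Phi_x$ is $R$-Lipschitz, removing $\xi_0$ costs at most $\beta R\tau$.

Conditionally on all pairs $(i_j,\zeta_j)$, the vector $\xi_1$ is fixed. The vector $\xi_2$ is a centered Gaussian with covariance at most $s^2I$, where $s^2=b^{-2}\sum_j\zeta_j^2\norm{m_j}^2$. Since $\EE s^2=\sigma^2/b$, inequality \eqref{eq:gauss} shows that removing $\xi_2$ costs at most $\beta^2\sigma^2w/(2\eta b)$.

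Finally, $\EE\xi_1=0$ and $\EE\norm{\xi_1}^2\le3\sigma^2/b$. By smoothness of $\Phi_x$, removing $\xi_1$ costs at most $3\beta^2\sigma^2/(2\lambda b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pfw}]
Let $Q=\frac\lambda2\norm{\cdot-c}^2$ and $z=\nabla\Phi(\theta)$, so that $\Phi(\theta)=\ip{\theta,z}-\phi^*(z)-Q(z)$. Let $\bar s_j$ be the mean of $s_j$ given the earlier steps. By \eqref{eq:sub} and the Fenchel--Young inequality,
\begin{equation}\label{eq:vertex}
\phi^*(\bar s_j)-\ip{\vartheta_j,\bar s_j}\le-\phi(\vartheta_j)+\frac{\lambda R^2}{S}\le\phi^*(z)-\ip{\vartheta_j,z}+\frac{\lambda R^2}{S}.
\end{equation}
Define $H_j=\phi^*(\EE v_j)-\ip{\theta,\EE v_j}+\EE Q(v_j)+\Phi(\theta)$. Convexity of $\phi^*$, smoothness of $Q$ and $\vartheta_j=\theta-\nabla Q(v_{j-1})$ give
\begin{align*}
H_j\le{}&(1-\gamma_j)H_{j-1}+\frac{\lambda\gamma_j^2R^2}{2}\\
&+\gamma_j\EE\big[\phi^*(\bar s_j)-\ip{\vartheta_j,\bar s_j}+Q(v_{j-1})-\ip{\nabla Q(v_{j-1}),v_{j-1}}+\Phi(\theta)\big].
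\end{align*}
By \eqref{eq:vertex} and convexity of $Q$, the bracket is at most $\lambda R^2/S$. Since $\gamma_1=1$, induction gives $H_j\le\lambda R^2/S+2\lambda R^2/(j+1)$. In particular $H_S\le\delta$. With $\bar v=\EE v$, this reads
\[
\psi(\bar v)-\ip{\theta,\bar v}+\Phi(\theta)+\frac\lambda2\EE\norm{v-\bar v}^2\le\delta.
\]
Strong convexity of $\psi$ gives $\psi(\bar v)\ge\ip{\theta',\bar v}-\Phi(\theta')+\frac\lambda2\norm{\bar v-\nabla\Phi(\theta')}^2$. Substituting this and adding the squared bias to the variance proves the lemma. The last assertion is the case $\theta'=\theta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:epoch}}

Write $a=a_k$, $\alpha=\alpha_k$, $\beta_t=\beta t$ and $B_t=\beta t(t+1)/2$. The parameter choices give
\begin{equation}\label{eq:par}
\frac{\beta_t}{B_t}=\frac2{t+1},\quad\frac{\beta_t^2}{B_t}\le2\beta,\quad\beta T\le\frac{12a}{T},\quad\alpha L\beta\le\frac16,\quad\frac1{2T}\sum_{t=1}^TB_t=a.
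\end{equation}
Let $F(v)=(f(Y(v))-f^*)/\alpha$. This function is convex on $\cX$, satisfies Assumption~\ref{a2} with constant $\alpha L$, and has $\nabla F(v)=\nabla f(Y(v))$. Put
\[
y_t=Y(q_t),\quad z_t=\nabla\Phi(\theta_t),\quad\sigma_t^2=\sigma^2(y_t,\tilde y),\quad\cE_t=\nu\beta_t^2\EE\sigma_t^2/b+\beta_tR\tau.
\]

\emph{Step 1: one inner iteration.} Let $\theta_t'=\theta_t+\beta_t\nabla F(q_t)$ and $z_t'=\nabla\Phi(\theta_t')$. Then
\[
\theta_t'=\theta_{t-1}-\beta_t(g_b(y_t,\tilde y)-\nabla f(y_t)),
\]
and $\theta_t'$ is determined before $v_t$ is drawn. Lemma~\ref{lem:pfw}, followed by Lemma~\ref{lem:noise}, gives
\[
\EE\big[V(\theta_t)+\beta_t\ip{\nabla F(q_t),v_t-x^*}+\tfrac12\norm{v_t-z_t'}^2\big]\le\EE V(\theta_t')+\delta\le\EE V(\theta_{t-1})+\cE_t+\delta.
\]
By \eqref{eq:coco} and Lemma~\ref{lem:noise} with $x=z_{t-1}$, we have $\frac12\EE\norm{z_t'-z_{t-1}}^2\le\cE_t$. By Lemma~\ref{lem:pfw}, $\frac12\EE\norm{z_{t-1}-v_{t-1}}^2\le\delta$. Adding the three inequalities yields
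\begin{equation}\label{eq:dual}
\EE\big[V(\theta_t)+\beta_t\ip{\nabla F(q_t),v_t-x^*}+\tfrac16\norm{v_t-v_{t-1}}^2\big]\le\EE V(\theta_{t-1})+2\cE_t+2\delta.
\end{equation}
Let $l_t$ be the linearization of $F$ at $q_t$. Since $p_t-q_t=(\beta_t/B_t)(v_t-v_{t-1})$, smoothness, convexity and \eqref{eq:par} give
\begin{equation}\label{eq:primal}
B_tF(p_t)\le B_{t-1}F(p_{t-1})+\beta_tl_t(v_t)+\tfrac16\norm{v_t-v_{t-1}}^2.
\end{equation}
Put $D_t=f(x_{k-1})-f(y_t)-\ip{\nabla f(y_t),x_{k-1}-y_t}\ge0$. Using $Y(x^*)=(1-\alpha)x_{k-1}+\alpha x^*$ and $(1-\alpha)/\alpha=A_{k-1}/a$, convexity gives
\[
l_t(x^*)=\frac{f(y_t)-f^*+\ip{\nabla f(y_t),Y(x^*)-y_t}}{\alpha}\le\frac{A_{k-1}}{a}\big(f(x_{k-1})-f^*-D_t\big).
\]
Add \eqref{eq:dual} to the expectation of \eqref{eq:primal} and sum. For $1\le t\le T$, we get
\begin{equation}\label{eq:any}
\begin{aligned}
\EE[B_tF(p_t)+V(\theta_t)]\le{}&\EE\Big[\frac{B_tA_{k-1}}{a}(f(x_{k-1})-f^*)+V(\theta_0)\Big]\\
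&+2t\delta+\sum_{s=1}^t\Big(2\cE_s-\frac{A_{k-1}\beta_s}{a}\EE D_s\Big).
\end{aligned}
\end{equation}

\emph{Step 2: the half step.} Let $\bar z=\nabla\Phi(\bar\theta_k)$. Apply \eqref{eq:coco} with base point $\bar\theta_k$. The linear terms cancel, so
\begin{align*}
\frac1{2T}\sum_{t=1}^T\big(V(\theta_0)+V(\theta_t)\big)-V(\bar\theta_k)
&\ge\frac1{4T}\sum_{t=1}^T\big(\norm{z_0-\bar z}^2+\norm{z_t-\bar z}^2\big)\\
&\ge\frac1{8T}\sum_{t=1}^T\norm{z_t-z_0}^2.
\end{align*}
Also, $\frac1{2T}\sum_tB_tF(p_t)\ge A_k(f(x_k)-f^*)$ by convexity and \eqref{eq:par}. Sum \eqref{eq:any} with weights $1/(2T)$ and add $\frac12\EE V(\theta_0)$ to both sides. With $\pi_s=(T-s+1)/(2T)\le1/2$ and $B_T\le6a$, we obtain
\[
\EE\Psi_k\le\EE\Psi_{k-1}+T\delta+6aR\tau+U,
\]
where
\[
U=\sum_{s=1}^T\pi_s\EE\Big[\frac{2\nu\beta_s^2\sigma_s^2}{b}-\frac{A_{k-1}\beta_s}{a}D_s\Big]-\frac1{8T}\sum_{t=1}^T\EE\norm{z_t-z_0}^2.
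\]
It remains to show that $U\le\delta$.

\emph{Step 3: Option~I.} Here $\sigma_s\le\alpha\hL\norm{q_s-v_0}$. If $\alpha a\le1/(12L)$, then $T=1$ and $q_1=v_0$, so $U\le0$. Otherwise $\alpha a\le R\sqrt N/(170\hL w)$.

The point $q_s$ is a convex combination of $v_0,\dots,v_{s-1}$ with weights at most $2\beta T/B_s$. By Jensen's inequality and \eqref{eq:par},
\[
\sum_{s=1}^T\beta_s^2\norm{q_s-v_0}^2\le4\beta^2T^2\sum_{t=1}^T\norm{v_t-v_0}^2\le\frac{576a^2}{T^2}\sum_{t=1}^T\norm{v_t-v_0}^2.
\]
Since $bT\ge N$, we have $576\nu\hL^2\alpha^2a^2/(bT)\le1152/170^2<1/24$. Lemma~\ref{lem:pfw} gives $\EE\norm{v_t-v_0}^2\le3\EE\norm{z_t-z_0}^2+12\delta$. Therefore
\[
\sum_{s=1}^T\pi_s\frac{2\nu\beta_s^2\EE\sigma_s^2}{b}\le\frac1{24T}\sum_{t=1}^T\EE\norm{v_t-v_0}^2\le\frac1{8T}\sum_{t=1}^T\EE\norm{z_t-z_0}^2+\frac\delta2,
\]
and $U\le\delta/2$.

\emph{Step 4: Option~II.} Apply the inequality \eqref{eq:coco} to each convex $\hL$-smooth $f_i$ and average. This gives $\sigma_s^2\le2\hL D_s$. Moreover,
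\[
\frac{4\nu\hL\beta_s}{b}\le\frac{96\hL w^2a}{NR^2}\le\frac{A_{k-1}}{a}.
\]
Hence $U\le0$. \qed

\section{Proofs of Lemmas~\ref{lem:inner} and~\ref{lem:phase}}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Condition on the history before step $k$.

\emph{The center.} The total variation distance between $\cN(\theta,\eta^2I)$ and $\cN(\theta',\eta^2I)$ is at most $\norm{\theta-\theta'}/\eta$. By \eqref{eq:stein}, $\nabla\phi_k$ is therefore $(R/\eta)$-Lipschitz. Together with \eqref{eq:sub}, this gives
\[
\ip{\EE c_k-z_k,\theta'}\le\frac{R}{2\eta}\norm{\theta'}^2+\frac{\lambda R^2}{S}\qquad\text{for all }\theta'.
\]
Thus $\norm{\EE c_k-z_k}^2\le2\lambda R^3/(\eta S)$. The variance of $c_k$ is at most $R^2/S$, which proves the first claim.

\emph{The proximal point.} Condition also on $c_k$ and drop the index $k$. Since $K\ge8$ and $\rho\ge1$,
\[
\nu=\frac{8w^2}{K\Delta}+\frac{96\rho^2w^2}{K^2\Delta}\le\frac{20\rho^2w^2}{K\Delta}.
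\]
By the choice of $K$,
\begin{equation}\label{eq:cond}
\frac{48\nu\alpha^2\hL^2}{\lambda}\le\frac{48\cdot20\cdot64^2\rho^4\hL^2w^4}{K^5\Delta^2}\le N.
\end{equation}
Optimality of $v^*$ means that $\theta^*:=-\nabla F(v^*)\in\partial\psi(v^*)$, so $v^*=\nabla\Phi(\theta^*)$. The function $W(\theta)=\Phi_{v^*}(\theta)-\Phi_{v^*}(\theta^*)$ is convex. It satisfies $W(\theta^*)=0$ and $W(0)\le GR$, and \eqref{eq:coco} gives $W(\theta)\ge\frac\lambda2\norm{\nabla\Phi(\theta)-v^*}^2$.

Consider one round. Let $\theta_t$ be the value of $\theta$ from which $v_t$ is drawn, let $\theta_N$ be its final value, and put $W_t=\EE W(\theta_t)$. Lemma~\ref{lem:pfw} gives
\begin{equation}\label{eq:dist}
\EE\norm{v_t-v^*}^2\le\frac4\lambda(W_t+\delta).
\end{equation}
Put $\beta=1/N$, $m_t=\nabla F(v_t)-\nabla F(v^*)$ and $\xi_t=g_1(Y(v_t),Y(v_0))-\nabla F(v_t)$. The update is
\[
\theta_{t+1}=\frac1{1+\beta}(\theta_t-\beta m_t-\beta\xi_t)+\frac\beta{1+\beta}\theta^*.
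\]
Apply convexity of $W$, then Lemma~\ref{lem:noise}, then smoothness of $W$:
\begin{align*}
(1+\beta)W_{t+1}\le{}&W_t-\beta\EE\ip{m_t,\nabla\Phi(\theta_t)-v^*}+\beta R\tau\\
&+\frac{\beta^2}{2\lambda}\EE\norm{m_t}^2+\beta^2\nu\alpha^2\hL^2\EE\norm{v_t-v_0}^2.
\end{align*}
Convexity of $F$ on $\cX$ gives $\ip{m_t,v_t-v^*}\ge0$. Also $\norm{m_t}\le\alpha\hL\norm{v_t-v^*}\le\hL R$. Hence
\[
-\EE\ip{m_t,\nabla\Phi(\theta_t)-v^*}\le\EE\ip{m_t,v_t-\nabla\Phi(\theta_t)}\le\hL R^2\sqrt{6/S}.
\]
By $1/(2\lambda)\le\nu$, \eqref{eq:cond} and \eqref{eq:dist}, the two terms with $\beta^2$ sum to at most
\[
\frac{\beta\lambda}{48}\EE\big[3\norm{v_t-v^*}^2+2\norm{v_0-v^*}^2\big]\le\beta\Big(\frac{W_t}4+\frac{W_0}4+\delta\Big).
\]
With $\gamma=(1+\beta/4)/(1+\beta)\le1-3\beta/8$, we conclude that
\[
W_{t+1}\le\gamma W_t+(1-\gamma)\frac{W_0+4\chi}{3}.
\]
Since $\gamma^N\le e^{-3/8}<0.7$, this gives $W_N\le0.8W_0+4\chi/3$. After $r$ rounds, $\EE W(\theta)\le0.8^rGR+7\chi$. Applying \eqref{eq:dist} to the final call of $\PFW$ proves the second claim.
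\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Fix the run; expectations in this proof are over $Z$ only. Suppose that $f(x_K)-f^*>\Delta$. Then $f(x_k)-f^*>\Delta$ for every $k$, and convexity gives
\[
\ell_k(x^*)\le f^*+R\tau-f(x_k)+\tfrac78\Delta<0.
\]
Hence $P_k(x^*)=0$ for all $k\le K$.

\emph{Step 1: most centers move little.} The functions $h_k$ decrease with $k$ and satisfy
\[
\ip{\theta,x^*}\le h_k(\theta)\le\max_{x\in\cX}\ip{\theta,x}.
\]
Thus the numbers $\omega_k=\phi_k(0)-\phi_{k+1}(0)$ are nonnegative and sum to at most $\eta w$. At least $K/2$ indices satisfy $\omega_k\le2\eta w/K=\Delta/8$. Fix such a $k$.

The variable $H=h_k(\eta Z)-h_{k+1}(\eta Z)$ has mean $\omega_k$ and lies in $[0,\eta R\norm Z]$. Let $\zeta=\ip{u,Z}$ for a unit vector $u$. Then $\EE\max\{\zeta-\rho,0\}^2\le e^{-\rho^2/2}=(Kd)^{-2}$. By \eqref{eq:stein} and the Cauchy--Schwarz inequality,
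\[
\eta\ip{u,z_k-z_{k+1}}=\EE[\zeta H]\le\rho\,\omega_k+\EE[\max\{\zeta-\rho,0\}H]\le\rho\,\omega_k+\frac{\eta R}{K\sqrt d}.
\]
This is the movement estimate of \citet{bubeck} in functional form. It gives $\norm{z_k-z_{k+1}}\le3\rho w/K$. By \eqref{eq:good},
\[
\frac\lambda2\norm{z_{k+1}-c_k}^2\le\frac\lambda2\Big(\frac{4\rho w}{K}\Big)^2=\frac\Delta8.
\]
Since $\phi_k\ge\phi_{k+1}$, we have $\phi_k^*(z_{k+1})\le\phi_{k+1}^*(z_{k+1})=-\phi_{k+1}(0)$. Also $\psi_k\ge\phi_k^*\ge-\phi_k(0)$ everywhere. Therefore
\begin{equation}\label{eq:psi}
\psi_k(z_{k+1})-\psi_k(v_k^*)\le\omega_k+\Delta/8\le\Delta/4.
\end{equation}

\emph{Step 2: the next center nearly satisfies the cut.} Let $s$ attain $h_{k+1}(\eta Z)$. Comparison with $x^*$ gives $P_{k+1}(s)\le\eta\ip{Z,s-x^*}$. By \eqref{eq:stein} and Jensen's inequality, $P_{k+1}(z_{k+1})\le\eta w=K\Delta/16$. It follows that $\ell_k(z_{k+1})\le\Delta/8$. The exact linearization $l$ of $f$ at $y_k$ therefore satisfies
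\begin{equation}\label{eq:cut}
l(z_{k+1})\le f(x_k)-\tfrac78\Delta+\tfrac18\Delta+R\tau\le f(x_k)-\tfrac58\Delta.
\end{equation}

\emph{Step 3: the objective decreases.} Recall that $\nabla F_k(\hat v_k)=\nabla f(y_k)$ and $-\nabla F_k(v_k^*)\in\partial\psi_k(v_k^*)$. By the definition of $G$, \eqref{eq:good} and \eqref{eq:psi},
\begin{align*}
l(\hat v_k)-l(z_{k+1})&\le\ip{\nabla F_k(v_k^*),v_k^*-z_{k+1}}+G\norm{\hat v_k-v_k^*}\\
&\le\psi_k(z_{k+1})-\psi_k(v_k^*)+\Delta/8\le\tfrac38\Delta.
\end{align*}
Combining this with \eqref{eq:cut} and $l(x_k)\le f(x_k)$ gives
\[
f(x_{k+1})\le f(y_k)=(1-\alpha)l(x_k)+\alpha l(\hat v_k)\le f(x_k)-\frac{\alpha\Delta}{4}=f(x_k)-\frac{2\Delta}{K}.
\]
This holds for at least $K/2$ steps, and the other steps do not increase $f$. Thus $f(x_K)\le f(x_0)-\Delta\le f^*+\Delta$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

Take independent $u_i\sim\cN(0,I_d)$ and $f_i(x)=-nB\ip{u_i,x}$ with $B>0$. Then $f(x)=-B\ip{u,x}$, where $u=\sum_iu_i$. Each query is a linear measurement of one $u_i$, chosen from the random seed and the earlier answers. Given the seed and all answers, the $u_i$ are therefore independent Gaussians. The covariance of $u_i$ is the projection onto the orthogonal complement of the points at which $f_i$ was queried.

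With fewer than $N$ queries, $u$ thus has a conditional law $\cN(m,\Sigma)$ with $1\le\operatorname{tr}\Sigma\le N$. Since $\EE\norm m^2\le N$, we have $\norm m^2\le2N$ with probability at least $1/2$. The conditional expected error is at least $B\gamma(m,\Sigma)$, where
\[
\gamma(m,\Sigma)=\EE\max_{x\in\cX}\ip{m+\Sigma^{1/2}Z,x}-\max_{x\in\cX}\ip{m,x}.
\]
The function $\gamma$ is continuous and nonnegative. Suppose that it vanishes for some $\Sigma\ne0$. A maximizer of $\ip{m,\cdot}$ would then also maximize $\ip{m+tv,\cdot}$ for every $t\in\RR$ and every $v$ in the range of $\Sigma$. Letting $t\to\pm\infty$ shows that a nonzero linear function is constant on $\cX$. This is impossible because $\cX$ has nonempty interior.

By compactness, $\gamma\ge\gamma_0>0$ whenever $\norm m^2\le2N$, $\Sigma\succeq0$ and $1\le\operatorname{tr}\Sigma\le N$. The constant $\gamma_0$ depends on neither $B$ nor the method. For $B>2\eps/\gamma_0$, the error averaged over the $u_i$ exceeds $\eps$. Some fixed choice of the $u_i$ therefore has expected error above $\eps$. \qed

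\end{document}
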